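\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ba{\mathbf{a}}
\newcommand\bb{\mathbf{b}}
\newcommand\bc{\mathbf{c}}
\newcommand\bg{\mathbf{g}}
\newcommand\bh{\mathbf{h}}
\newcommand\bq{\mathbf{q}}
\newcommand\bs{\mathbf{s}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bB{\mathbf{B}}
\newcommand\bH{\mathbf{H}}
\newcommand\bX{\mathbf{X}}
\newcommand\bone{\mathbf{1}}
\newcommand\bzero{\mathbf{0}}
\newcommand\bell{\boldsymbol{\ell}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\rF{\mathrm{F}}
\newcommand\rR{\mathrm{R}}
\newcommand\mcF{\mathcal{F}}
\newcommand\mcG{\mathcal{G}}
\newcommand\mcN{\mathcal{N}}
\newcommand\mcP{\mathcal{P}}
\newcommand\mcY{\mathcal{Y}}
\DeclareMathOperator{\diag}{dg}

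\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf Ripple-Type Control under Two-Sided Output Limits:\\
A Sharp Margin Threshold for Monotone Networked Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ripple-type control restores a disrupted network by letting agents act locally and call on their peers once they saturate. Its known guarantee is asymptotic and covers only lower limits on the outputs. This paper enforces both lower and upper limits, in finite time, for an unknown static monotone system with noiseless readings. Agents saturate at adjustable quotas, which they revise through network-wide messages whenever a ripple fails. Let every input-output sensitivity vary by at most a factor $\kappa$. Suppose some control meets the lower limits while using at most a fraction $1/\rho$ of the room between a base operating point and the upper limits. If $\rho>\kappa^2$, the suitably tuned scheme stops at an exactly feasible point after $O(N)$ ripples on $N$ agents. The constant depends on $\kappa$, $\rho$, and the ratio of control authority to that room. If $1<\rho<\kappa^2$, every model-free controller, even a centralized and randomized one, needs $e^{\Omega(N)}$ readings in the worst case. A randomized variant stops almost surely on every Lipschitz monotone system with $\rho>1$. Explicit bounds on $\kappa$ are given for moderately loaded power networks and for tree water networks.
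\end{abstract}

\section{Introduction}\label{sec:intro}
Power and water networks must keep their voltages and pressures inside prescribed bands. A line outage or a pump failure can push these quantities below the band long before the next dispatch is computed. The remedy is to inject more or consume less, but support that rescues one node can drive another above its band. An emergency controller should therefore respect both limits, and it cannot count on a model of the damaged network.

Purely local rules do not suffice for such tasks~\cite{NeedComm}. Singh, Cavraro, Bernstein, and Kekatos~\cite{Ripple} introduced \emph{ripple-type control}, in which an agent raises its own input and asks its peers for help upon saturation. They proved that the inputs converge. For a monotone system with attainable lower limits, and under a norm condition on the gains, they also proved that the equilibria are exactly the feasible points with no pending call for help. They gave no convergence rate and left upper limits as an open problem. The protocol was later applied to voltage emergencies in bulk grids~\cite{MED},~\cite{Extreme}. Guarantees for related controllers rest on other structure. Two-sided limits are enforced on linearized feeders in~\cite{Magnusson} with limited communication, and in~\cite{Yeh} by a central controller that copes with an unknown topology and bounded disturbances. The distributed model-free method of~\cite{Wang} is analyzed under convexity. For a nonlinear monotone system, the feasible set need not be convex.

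This paper adds upper limits to ripple-type control and determines how much margin is needed to meet them efficiently. As in~\cite{Ripple}, the system is static and monotone, and readings are noiseless. The answer involves the \emph{distortion} $\kappa$, the largest factor by which a sensitivity varies, and the \emph{margin} $\rho$, the factor by which the room below the upper limits exceeds what some restoring control needs. Fix these two numbers and a bound on the ratio of control authority to room. For $\rho>\kappa^2$, a deterministic scheme reaches exact feasibility after $O(N)$ ripples (Proposition~\ref{prop:main}). For $1<\rho<\kappa^2$, exponentially many readings are necessary in the worst case (Proposition~\ref{prop:lower}) and sufficient in expectation (Proposition~\ref{prop:random}). Without upper limits, monotonicity and feasibility alone give the conclusion of~\cite{Ripple} in finite time and with no gain condition (Proposition~\ref{prop:basic}). The price of upper limits is that a failed ripple is withdrawn and triggers network-wide messages.

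Several tools come from combinatorial optimization and learning. For a known linear system, the task is a mixed packing and covering program~\cite{Young}. Setting saturated agents aside is the idea behind knapsack-cover inequalities~\cite{Carr},~\cite{KY}. The number $1-1/\kappa$ is a continuous analogue of the curvature in~\cite{SVW}, where a factor-$\kappa$ approximation is obtained for one monotone set function over a matroid. Slopes along chains and curvature are used in~\cite{Iyer} for one submodular cost and one submodular covering constraint. The multiplicative update and its potential follow~\cite{Littlestone},~\cite{KW}, and the lower bound adapts the hidden-set technique of~\cite{SF}. To the best of our knowledge, the protocol and the threshold $\kappa^2$ are new. They allow any number of lower and upper limits, keep the input limits exactly, and need neither convexity nor submodularity.

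\section{System Modeling}\label{sec:model}
A set $\mcN$ of $N\geq2$ agents applies inputs $\bu\in\mathbb{R}^N$ within the box $\underline{\bu}\leq\bu\leq\bar{\bu}$.\footnote{\emph{Notation}: Vectors and matrices are boldface, and inequalities between them are entrywise. The matrix $\diag(\mathbf{d})$ is diagonal with diagonal $\mathbf{d}$. The vectors of zeros and ones are $\bzero$ and $\bone$.} Each of the $M$ agents in $\mcY\subseteq\mcN$ reads its own entry of the output $\by=\rF(\bu)$ without noise. The mapping $\rF$ describes the system after the disruption. It is fixed and unknown.

\begin{assumption}\label{as:1}
If $\bu\leq\bu'$ lie in the box, then $\rF(\bu)\leq\rF(\bu')$.
\end{assumption}

This follows from the nonnegative Jacobian assumed in~\cite{Ripple}. To measure nonlinearity, consider the difference quotients of output $m$ between two points of the box that differ only in input $n$. Let $\underline{S}_{mn}$ and $\bar{S}_{mn}$ be their infimum and supremum, both zero if input $n$ is fixed. The \emph{distortion} is the least $\kappa\geq1$ such that
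\begin{equation}\label{eq:kappa}
\bar{S}_{mn}\leq\kappa\,\underline{S}_{mn}\quad\text{for all }m,n,
\end{equation}
and it is infinite if no such number exists. Monotone affine mappings have $\kappa=1$. Rescaling inputs or shrinking the box does not increase $\kappa$. We next bound $\kappa$ for the two applications of~\cite{Ripple}.

\emph{Power Systems.} Consider a connected grid with generator buses $G\neq\emptyset$ and load buses $L$. In the model used in~\cite{Ripple}, reactive injections and voltages obey
\begin{equation}\label{eq:pf}
\bq_L=\diag(\bv_L)(\bB_{LG}\bv_G+\bB_{LL}\bv_L),
\end{equation}
where $\bB$ is the Laplacian weighted by inverse line reactances. The inputs are $(\bq_L,\bv_G)$ and the output is $\bv_L$. The matrix $\bB_{LL}$ and its principal submatrices are nonsingular M-matrices, so their inverses are nonnegative. Write $\bX:=\bB_{LL}^{-1}$.

\begin{proposition}\label{prop:power}
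Let $\bv_L$ be a continuously differentiable solution of~\eqref{eq:pf} over the box, with $0<v_{\min}\leq v_n\leq v_{\max}$ and $|q_n|/v_n^2\leq\bar{g}_n$ at all load buses. Set $\theta:=\sum_kX_{kk}\bar{g}_k$. For a radial grid with one generator, one may instead set $\theta:=2\|\bX\bar{\bg}\|_\infty$. If $\theta<1/2$, then Assumption~\ref{as:1} holds and
\[
\kappa\leq\frac{v_{\max}}{(1-2\theta)\,v_{\min}}.
\]
\end{proposition}

\begin{proof}
We first show that $\bX\diag(\bar{\bg})\bX\leq\theta\bX$. The numbers $X_{mn}-X_{mk}X_{kn}/X_{kk}$ vanish if $k\in\{m,n\}$. Otherwise they are the entries of the inverse of the matrix obtained from $\bB_{LL}$ by deleting row and column $k$. Hence $X_{mk}X_{kn}\leq X_{mn}X_{kk}$. In the radial case, $X_{mn}$ is the reactance shared by the paths from the generator to $m$ and to $n$. Then $X_{mn}\geq\min\{X_{mk},X_{kn}\}$, so $X_{mk}X_{kn}\leq X_{mn}(X_{mk}+X_{kn})$. In either case, multiply by $\bar{g}_k$ and sum over $k$.

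Let $g_n:=q_n/v_n^2$ and $\bH:=\bB_{LL}+\diag(\bg)$. The $j$-th term of the series $\sum_{j\geq0}(-\bX\diag(\bg))^j\bX$ is bounded in absolute value by $\theta^j\bX$. The series therefore converges to $\bH^{-1}$, and
\[
\frac{1-2\theta}{1-\theta}\bX\leq\bH^{-1}\leq\frac{1}{1-\theta}\bX.
\]
Differentiating~\eqref{eq:pf} as in~\cite{Ripple} gives $\nabla_{\bq_L}\bv_L=\bH^{-1}\diag(\bv_L)^{-1}$ and $\nabla_{\bv_G}\bv_L=-\bH^{-1}\bB_{LG}$, where $\bB_{LG}\leq\bzero$. Each entry is thus nonnegative and varies by at most the stated factor. Difference quotients are averages of these entries.
\end{proof}

On radial grids, $\|\bX\bar{\bg}\|_\infty$ is a first-order estimate of the largest relative voltage deviation. The bound then has no further dependence on the number of buses.

\emph{Water Distribution Systems.} Consider a tree fed by one source with pressure $\pi_0$. The inputs are $\pi_0$ and the injections $d_n$ at the other nodes, and the outputs are the pressures $\pi_m$ at those nodes. Let $E_m$ be the set of edges on the path from the source to $m$, and let $\phi_e$ be the head-loss law of edge $e$. Then
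\begin{equation}\label{eq:wf}
\pi_m=\pi_0-\sum_{e\in E_m}\phi_e(\sigma_e),\qquad
\sigma_e=-\sum_{n:\,e\in E_n}d_n.
\end{equation}

\begin{lemma}\label{le:water}
Suppose that, over the flows attainable in the box, the difference quotients of each $\phi_e$ lie in $[r_e,\chi r_e]$, with $r_e\geq0$ and $\chi\geq1$. Then Assumption~\ref{as:1} holds and $\kappa\leq\chi$.
\end{lemma}

\begin{proof}
By~\eqref{eq:wf}, a difference quotient of $\pi_m$ in $d_n$ is a sum of difference quotients of $\phi_e$ over $e\in E_m\cap E_n$. The quotient in $\pi_0$ equals one.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
The agents must steer $\bu$ into
\[
\mcF:=\{\bu:~\underline{\bu}\leq\bu\leq\bar{\bu},~\underline{\by}\leq\rF(\bu)\leq\bar{\by}\}.
\]
Entries of $\bar{\by}$ may be infinite. When all of them are, this is the problem of~\cite{Ripple}.

The scheme starts from a \emph{base point} $\bb$ in the box with $\rF(\bb)<\bar{\by}$, and it uses controls $\bu\geq\bb$. After an undervoltage or low-pressure event, the natural base point is the control in force. If some inputs may have to be lowered, one can take $\bb=\underline{\bu}$, which excludes no control. Write $\bu=\bb+\diag(\bar{\bu}-\bb)\bx$ with \emph{efforts} $\bx\in[0,1]^N$. An agent with no control range keeps a fictitious effort that has no effect. Define the output rise, the deficit, and the headroom by
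\[
\rR(\bx):=\rF(\bu)-\rF(\bb),\quad
\bell:=\underline{\by}-\rF(\bb),\quad
\bh:=\bar{\by}-\rF(\bb).
\]
Then $\bu\in\mcF$ if and only if $\bell\leq\rR(\bx)\leq\bh$.

From now on, $\underline{S}_{mn}$, $\bar{S}_{mn}$, and $\kappa$ refer to $\rR$ on the unit cube. Changing one coordinate at a time shows that, for $\bx\leq\bx'$,
\begin{align}
\sum_n\underline{S}_{mn}(x_n'-x_n)&\leq\rR_m(\bx')-\rR_m(\bx)\notag\\
&\leq\sum_n\bar{S}_{mn}(x_n'-x_n).\label{eq:sandwich}
\end{align}
The problem has \emph{margin} $\rho\geq1$ if some $\bx^*\in[0,1]^N$ satisfies
\begin{equation}\label{eq:margin}
\bell\leq\rR(\bx^*)\leq\bh/\rho.
\end{equation}
No slack is required in the lower limits or in the input limits. Finally, the \emph{width}
\begin{equation}\label{eq:width}
W:=\max\Big\{1,\max_{m:\,h_m<\infty}\frac{1}{h_m}\sum_n\bar{S}_{mn}\Big\}
\end{equation}
compares control authority with headroom. It is finite if $\rF$ is Lipschitz. It is also finite if $\kappa$ is, since $\sum_n\bar{S}_{mn}\leq\kappa\rR_m(\bone)$.

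\section{Ripple-Type Control with Adaptive Quotas}\label{sec:control}
The scheme has three attributes, which parallel those of~\cite{Ripple}:
\renewcommand{\labelenumi}{\emph{A\arabic{enumi})}}
\begin{enumerate}
\item An agent whose output is too low spends its own resources first.
\item An agent asks for help only after exhausting its quota. Network-wide exchanges beyond these requests and their acknowledgments occur only when a ripple fails.
\item No agent knows or stores a model. Besides its effort, each agent adapts a single number.
\end{enumerate}

Agents communicate over a connected undirected graph $\mcG_c$ of diameter $D$. They know $N$ and their own indices. Time is divided into synchronous slots. In a slot, agents read their outputs, exchange $O(N)$ rounds of messages with neighbors, and then update their efforts. A slot in which $\bx$ changes is a \emph{move}.

The parameters are a gain $\eta>0$ and an integer $J\geq1$ that sets the ramp step. Agent $n$ holds a \emph{quota} $w_n>0$, initially $w_n=1$, and its \emph{cap} is $c_n:=\min\{w_n,1\}$. A \emph{ripple} starts at $\bx=\bzero$ and runs as follows.

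\emph{Step 1 (surge):} In each slot with $\by\leq\bar{\by}$, every agent with $y_m<\underline{y}_m$ holds a request. An agent that holds a request and is at its cap passes the request to all its neighbors, once in that slot. An agent that holds a request and is below its cap ends the slot with
\begin{equation}\label{eq:ramp}
x_n\leftarrow\min\{x_n+1/J,\,c_n\}.
\end{equation}
Requests expire with the slot. If there is none, nobody moves or transmits, and the scheme is \emph{at rest}.

\emph{Step 2 (failure):} The surge fails by an \emph{alarm} if some agent reads $y_m>\bar{y}_m$. It fails by a \emph{stall} if there is no alarm, some agent reads $y_m<\underline{y}_m$, and $\bx=\bc$. In either case, let $m$ be the smallest index with such a reading, and set
\[
\mcP:=\begin{cases}
\{n:x_n>0\}&\text{after an alarm},\\
\{n:x_n<1\}&\text{after a stall}.
\end{cases}
\]

\emph{Step 3 (ebb):} The agents in $\mcP$ return to zero effort one at a time. When agent $n$ withdraws its effort $x_n$, agent $m$ reports the resulting drop $\Delta_n$ in $y_m$, and agent $n$ sets $s_n:=\Delta_n/x_n$. Afterwards, all other agents return to zero together and set $s_n:=0$.

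\emph{Step 4 (quota update):} If $\bs\neq\bzero$, each agent sets
\begin{equation}\label{eq:update}
w_n\leftarrow w_n\exp\left(\pm\eta\,s_n/\|\bs\|_\infty\right),
\end{equation}
with the plus sign after a stall and the minus sign after an alarm. The next ripple then begins.

Quotas stay positive, so Step 3 never divides by zero. Alarms, the index $m$, the drops, and $\|\bs\|_\infty$ are spread by flooding. Stalls are detected as follows. A relaying agent with a silent neighbor knows that this neighbor is below its cap, and it floods an acknowledgment among the relaying agents. Since $\mcG_c$ is connected, a relaying agent is left without acknowledgment exactly when all agents are at their caps.

Proposition~\ref{prop:basic} describes single ripples and covers the setting of~\cite{Ripple}. Proposition~\ref{prop:main} is the main result, and Proposition~\ref{prop:lower} shows that its threshold cannot be lowered. Their proofs are deferred to the Appendix.

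\begin{proposition}\label{prop:basic}
Under Assumption~\ref{as:1}, the following hold for all $\eta$ and $J$.

(i) Each surge fails or comes to rest within $(D+1)J$ moves, and each ebb has at most $N+1$ moves. During a surge, the scheme is at rest if and only if $\bu\in\mcF$.

(ii) At all times, $\bb\leq\bu\leq\bar{\bu}$ and $\by\geq\rF(\bb)$. If $W<\infty$, then also $\by\leq\bar{\by}+(W/J)\bh$.

(iii) If there are no upper limits and $\mcF\neq\emptyset$, the first surge comes to rest, and only agents with $u_n=\bar{u}_n$ ever transmit.
\end{proposition}

\begin{proposition}\label{prop:main}
Let Assumption~\ref{as:1} hold with $\kappa<\infty$, and let the problem have margin $\rho>\kappa^2$. Set $\epsilon:=1-\kappa^2/\rho$. For any $0<\eta\leq\epsilon/4$ and any $J$, the scheme comes to rest in $\mcF$ after at most
\begin{equation}\label{eq:bound}
\frac{8NW\kappa\ln(2\kappa)}{\eta\,\epsilon}
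\end{equation}
failed ripples.
\end{proposition}

The bound involves neither $M$ nor $J$, so finer ramps make the transient overshoot arbitrarily small without changing it. For affine systems, every margin $\rho>1$ suffices. For nonlinear systems, the order of the ebb matters. After a stall, the fully saturated agents stay in place while the others are measured. This lets the quotas approach an amplified copy of $\bx^*$, even when that copy lies outside the cube.

\begin{proposition}\label{prop:lower}
Fix $\kappa>1$ and $1<\rho<\kappa^2$. There are constants $\alpha,W_0>0$ such that, for all large $N$, there is a finite family of problems with two outputs, a common base point $\bb=\underline{\bu}$, common limits, and the following properties.

(i) Each problem has a smooth monotone mapping, distortion at most $\kappa$, width at most $W_0$, and margin $\rho$.

(ii) Consider any controller, possibly centralized and randomized, that knows the family and observes $\rF(\bu)$ and $\nabla\rF(\bu)$ at each control it applies in the box. For every $Q$, there is a problem in the family on which its first $Q$ controls include a point of $\mcF$ with probability at most $2Qe^{-\alpha N}$.
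\end{proposition}

Below the threshold, plain random search attains the exponential order. After each failed regular ripple, insert a \emph{trial ripple} with caps $c_n=\min\{\zeta_n,1\}$, where the $\zeta_n$ are drawn afresh, independently and uniformly from $(0,2)$. If its surge fails, all agents return to zero and keep their quotas. This at most doubles the bound~\eqref{eq:bound}.

\begin{proposition}\label{prop:random}
Let Assumption~\ref{as:1} hold, let $W<\infty$, and let the problem have margin $\rho>1$. The distortion may be infinite. With trial ripples, and for any $\eta$ and $J$, the scheme comes to rest in $\mcF$ almost surely. The expected number of ripples is at most $2\,(2W\rho/(\rho-1))^N$.
\end{proposition}

With $\bb=\underline{\bu}$, this covers every Lipschitz monotone system for which some control in the box satisfies $\underline{\by}\leq\rF(\bu)<\bar{\by}$.

\begin{remark}
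Proposition~\ref{prop:main} can be used without knowing $\epsilon$. Start with $\eta=1/4$. Whenever $\eta^{-2}$ ripples have failed with the current gain, halve $\eta$ and reset $\bw=\bone$. Let $C:=8NW\kappa\ln(2\kappa)/\epsilon$, which exceeds $4/\epsilon$. Once $\eta<1/C$, at most $C/\eta<\eta^{-2}$ ripples fail, so no further reset occurs. The last gain is thus at least $1/(2C)$, and at most $\frac43(2C)^2$ ripples fail in total.
\end{remark}

\begin{remark}\label{rem:shallow}
Returning to the base point may be undesirable. In a \emph{shallow ebb}, each agent in $\mcP$ retreats by an arbitrarily small positive amount and takes the resulting difference quotient as $s_n$. The other agents stay in place. The next surge starts from the current efforts, truncated at the new caps. If $\rho>\kappa^4$, Proposition~\ref{prop:main} holds for this variant with $\epsilon:=1-\kappa^4/\rho$ and with $(\kappa,W)$ replaced by $(\kappa^2,\kappa W)$ in~\eqref{eq:bound}; see the Appendix. We do not claim that $\kappa^4$ is sharp.
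\end{remark}

\section{Numerical Examples}\label{sec:examples}
The following examples are evaluated in closed form and involve no simulation.

\paragraph{A Power System Example}
Consider three agents on a linearized feeder, with communication path $1$--$2$--$3$. Agent 1 has no control range. It shares a lateral with agent 3, while agent 2 lies on another lateral. In scaled units, the limits are
\[
\rR_1=0.1x_2+x_3\geq0.5,\qquad \rR_2=x_2+0.1x_3\leq0.5.
\]
Agent 2 cannot restore node 1 alone. Under the scheme of~\cite{Ripple}, agent 3 moves only after $x_2=1$, and inputs never decrease. Restoring node 1 therefore leaves $\rR_2\geq1$ permanently.

Here $\kappa=1$, and $\bx^*=(0,0,0.5)$ gives margin $10$. Take $\eta=0.2$ and $J=1$. The first four ripples raise an alarm before agent 3 moves, and each multiplies $w_2$ by $e^{-0.2}$. The fifth raises an alarm at $(x_2,x_3)=(e^{-0.8},1)$. The sixth comes to rest at $(e^{-1},e^{-0.02})$, where $\rR_1\approx1.017$ and $\rR_2\approx0.466$.

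For the nonlinear model~\eqref{eq:pf}, consider a radial grid of any size with one generator, $\|\bX\bar{\bg}\|_\infty\leq0.03$, and $v_{\max}/v_{\min}\leq1.05$. Proposition~\ref{prop:power} gives $\kappa\leq1.05/0.88<1.2$, so a margin of $1.44$ suffices.

\paragraph{A Water Network Example}
Under the Hazen-Williams law, head loss is proportional to $\sigma_e^{1.852}$ for $\sigma_e>0$. Suppose each pipe flow in a tree stays positive and varies by at most a factor $1.3$ over the box. Lemma~\ref{le:water} gives $\kappa\leq1.3^{0.852}$, so a margin of $1.57$ suffices. Pumps with constant pressure gain have $r_e=0$ and do not affect this bound.

\section{Conclusions}
Adaptive quotas allow ripple-type control to meet two-sided limits exactly after finitely many moves and messages. For static monotone systems of bounded width with noiseless readings, a fixed margin above $\kappa^2$ yields linearly many ripples, whereas a fixed margin below $\kappa^2$ can force exponentially many readings. The case $\rho=\kappa^2$ is not settled here. The hard systems are general monotone mappings, so particular flow laws may admit smaller thresholds. Noisy readings and plant dynamics also remain to be treated.

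\appendix
\emph{Proof of Proposition~\ref{prop:basic}.}
(i) Suppose a surge has made $k$ moves and is about to make another. Some agent $m$ then reads $y_m<\underline{y}_m$. Efforts do not decrease during a surge, so by Assumption~\ref{as:1} agent $m$ has held a request in every earlier slot of this surge. It is therefore at its cap after $J$ moves. Once all agents within $r-1$ hops of $m$ are at their caps, those at distance $r$ hold a request in every slot and reach their caps within $J$ further moves. If $k\geq(D+1)J$, all agents would be at their caps and no move could follow. Hence a surge has at most $(D+1)J$ moves.

In a slot with a request and no failure, some agent is below its cap. By connectivity, the request reaches such an agent, and the slot is a move. A slot with neither a request nor an alarm occurs exactly when $\bu\in\mcF$. The count for the ebb is immediate from Step 3.

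(ii) Efforts stay in $[0,1]^N$, which gives the first two claims. They increase only from points with $\rR(\bx)\leq\bh$, and by at most $1/J$ per coordinate. By~\eqref{eq:sandwich} and~\eqref{eq:width}, such a move raises an output with a finite upper limit by at most $Wh_m/J$. No other move raises an output.

(iii) Alarms are impossible. The first surge has $\bc=\bone$, and $\mcF\neq\emptyset$ implies $\rF(\bar{\bu})\geq\underline{\by}$, so it cannot stall. Requests and acknowledgments are sent only by agents with $x_n=1$.\hfill$\square$

\medskip
The proof of Proposition~\ref{prop:main} uses a mistake bound in the style of~\cite{Littlestone},~\cite{KW}.

\begin{lemma}\label{le:mistake}
Let $0<\epsilon<1$, $0<\eta\leq\epsilon/4$, $K\geq1$, $U\geq1$, and $\bzero\leq\bw^*\leq K\bone$. Starting from $\bw=\bone$, apply updates~\eqref{eq:update} with nonzero vectors $\bs\geq\bzero$. Suppose that before each update with the plus sign,
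\begin{equation}\label{eq:plus}
\bs^\top\bw\leq\bs^\top\bw^*,
\end{equation}
and that before each update with the minus sign,
\begin{equation}\label{eq:minus}
\bs^\top\bw^*\leq(1-\epsilon)\,\bs^\top\bw,\qquad
\bs^\top\bone\leq U\,\bs^\top\bw.
\end{equation}
Then there are at most $8NUK\ln(2K)/(\eta\epsilon)$ updates.
\end{lemma}

\begin{proof}
Set $\gamma:=\epsilon/(4U)$ and $\bz:=e^{\eta}\bw^*+\gamma\bone$. Then $0<z_n\leq e^{1/4}K+1/4\leq2K$. Define
\[
V(\bw):=\sum_n\big(w_n-z_n-z_n\ln(w_n/z_n)\big),
\]
which is nonnegative because $\ln t\leq t-1$. At $\bw=\bone$, the $n$-th term is $1-z_n+z_n\ln z_n$. This is at most $1$ if $z_n\leq1$, and at most $z_n\ln z_n$ otherwise. Hence $V(\bone)\leq2NK\ln(2K)$.

Write $\ba:=\bs/\|\bs\|_\infty$, so that $\bzero\leq\ba\leq\bone$ and $\ba^\top\bone\geq1$. For $0\leq t\leq\eta$, we have $e^t-1\leq te^\eta$. By~\eqref{eq:plus}, an update with the plus sign changes $V$ by
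\begin{align*}
&\sum_nw_n(e^{\eta a_n}-1)-\eta\,\ba^\top\bz\\
&\quad\leq\eta e^\eta\,\ba^\top(\bw-\bw^*)-\eta\gamma\,\ba^\top\bone\leq-\eta\gamma.
\end{align*}
For $0\leq t\leq\eta\leq1/4$, we also have $e^{-t}-1\leq-t(1-\eta/2)$ and $e^\eta\leq1+3\eta/2$. Before an update with the minus sign, \eqref{eq:minus} gives
\[
\ba^\top\bz\leq\big(1-\epsilon+3\eta/2+\epsilon/4\big)\,\ba^\top\bw
\]
and $\ba^\top\bw\geq1/U$. That update therefore changes $V$ by
\begin{align*}
&\sum_nw_n(e^{-\eta a_n}-1)+\eta\,\ba^\top\bz\\
&\quad\leq-\eta\,(3\epsilon/4-2\eta)\,\ba^\top\bw\leq-\eta\gamma.
\end{align*}
Thus there are at most $V(\bone)/(\eta\gamma)$ updates.
\end{proof}

\emph{Proof of Proposition~\ref{prop:main}.}
Take $\bx^*$ from~\eqref{eq:margin}. We verify the hypotheses of Lemma~\ref{le:mistake} with $\bw^*=\kappa\bx^*$, $K=\kappa$, and $U=W$. Let a surge fail at the point $\bx$, and let $m$ and $\mcP$ be as in Step 2. For $n\in\mcP$, the number $s_n$ is a difference quotient of $\rR_m$, so
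\begin{equation}\label{eq:slope}
0\leq\underline{S}_{mn}\leq s_n\leq\bar{S}_{mn},\qquad n\in\mcP.
\end{equation}

\emph{Case 1) Stall.} Here $x_n=w_n$ on $\mcP$ and $x_n=1$ elsewhere. Let $\bx^\circ$ equal $0$ on $\mcP$ and $1$ elsewhere. The drops in Step 3 telescope, so
\begin{equation}\label{eq:telescope}
\bs^\top\bw=\sum_{n\in\mcP}\Delta_n=\rR_m(\bx)-\rR_m(\bx^\circ).
\end{equation}
Let $\bx'$ equal $\bx^*$ on $\mcP$ and $1$ elsewhere. Since $\bx'\geq\bx^*$, we have $\rR_m(\bx)<\ell_m\leq\rR_m(\bx')$. By~\eqref{eq:sandwich}, \eqref{eq:kappa}, and~\eqref{eq:slope},
\begin{equation}\label{eq:stall}
\rR_m(\bx)-\rR_m(\bx^\circ)<\sum_{n\in\mcP}\bar{S}_{mn}x_n^*\leq\kappa\,\bs^\top\bx^*.
\end{equation}
Thus~\eqref{eq:plus} holds strictly, and in particular $\bs\neq\bzero$.

\emph{Case 2) Alarm.} Now the withdrawals of the agents in $\mcP$ lead to $\bzero$, and $\bx\leq\bw$. Hence
\begin{equation}\label{eq:alarm}
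\bs^\top\bw\geq\bs^\top\bx=\rR_m(\bx)>h_m>0,
\end{equation}
so $\bs\neq\bzero$. For every $n$, we have $s_n\leq\bar{S}_{mn}\leq\kappa\underline{S}_{mn}$. Therefore~\eqref{eq:sandwich}, \eqref{eq:margin}, and~\eqref{eq:width} give
\begin{equation}\label{eq:alarm2}
\bs^\top\bx^*\leq\kappa\rR_m(\bx^*)\leq\kappa h_m/\rho,\qquad
\bs^\top\bone\leq Wh_m.
\end{equation}
Since $\kappa^2/\rho=1-\epsilon$, inequalities~\eqref{eq:alarm} and~\eqref{eq:alarm2} imply~\eqref{eq:minus}.

Each failed ripple thus causes one update covered by Lemma~\ref{le:mistake}, which yields~\eqref{eq:bound}. By Proposition~\ref{prop:basic}(i), the first ripple that does not fail comes to rest in $\mcF$.\hfill$\square$

\medskip
\emph{Proof of Remark~\ref{rem:shallow}.}
The bound on the length of a surge holds from any starting point $\bx\leq\bc$. Inequality~\eqref{eq:slope} remains valid, and so do~\eqref{eq:stall} and~\eqref{eq:alarm2}. In place of~\eqref{eq:telescope} and~\eqref{eq:alarm}, inequalities~\eqref{eq:sandwich}, \eqref{eq:kappa}, and~\eqref{eq:slope} give
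\begin{align*}
\bs^\top\bw&\leq\kappa\big(\rR_m(\bx)-\rR_m(\bx^\circ)\big)&&\text{after a stall},\\
\bs^\top\bw&\geq\rR_m(\bx)/\kappa>h_m/\kappa&&\text{after an alarm}.
\end{align*}
As before, $\bs\neq\bzero$ in both cases. Lemma~\ref{le:mistake} applies with $\bw^*=\kappa^2\bx^*$, $K=\kappa^2$, $U=\kappa W$, and $\epsilon=1-\kappa^4/\rho$.\hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{prop:lower}.}
Since $\rho<\kappa^2$, there is a number $0<p<\min\{1/\kappa,1/4\}$ with
\begin{equation}\label{eq:p}
\rho\,(1/\kappa+5p)<\kappa\,(1-4p).
\end{equation}
Take $\bb=\underline{\bu}=\bzero$ and $\bar{\bu}=\bone$, so that $\bu=\bx$. Choose a smooth $\psi:\mathbb{R}\to\mathbb{R}$ with $0\leq\psi'\leq1$, with $\psi(t)=0$ for $t\leq p^2N$, and with $\psi'(t)=1$ for $t\geq2p^2N$. Then $\psi(t)\geq t-2p^2N$ for all $t$. For $\bxi\in\{0,1\}^N$, let $\tau(\bx):=\sum_n(\xi_n-p)x_n$, and define $\rF=\rR$ by
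\begin{align*}
\rR_1(\bx)&:=\bone^\top\bx+(\kappa-1)\,\psi(\tau(\bx)),\\
\rR_2(\bx)&:=\bone^\top\bx-(1-1/\kappa)\,\psi(\tau(\bx)).
\end{align*}
The limits are $\ell_2=0$, $h_1=\infty$, and
\[
\ell_1=\kappa(1-4p)pN,\qquad h_2=\rho\,(1/\kappa+5p)pN.
\]
By~\eqref{eq:p}, $h_2<\ell_1$. The family consists of those $\bxi$ with $|\bone^\top\bxi-pN|\leq p^2N$.

(i) If $\xi_n=1$, then $\partial\rR_1/\partial x_n\in[1,\kappa]$ and $\partial\rR_2/\partial x_n\in[1/\kappa,1]$. If $\xi_n=0$, then $p<1/\kappa$ gives $\partial\rR_1/\partial x_n\in[1/\kappa,1]$ and $\partial\rR_2/\partial x_n\in[1,\kappa]$. The mapping is thus monotone with distortion at most $\kappa$. Since $h_2\geq pN/\kappa$, its width is at most $W_0:=\kappa^2/p$.

At the point $\bx^*=\bxi$, we have $\tau=(1-p)\bone^\top\bxi\geq(1-2p)pN$, so $\psi(\tau)\geq(1-4p)pN$. Consequently,
\begin{align*}
\rR_1(\bxi)&\geq\big(1-p+(\kappa-1)(1-4p)\big)pN\geq\ell_1,\\
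\rR_2(\bxi)&\leq\big(1+p-(1-1/\kappa)(1-4p)\big)pN\leq h_2/\rho.
\end{align*}
Monotonicity gives $\rR_2(\bxi)\geq0$, so the problem has margin $\rho$.

(ii) Draw the $\xi_n$ independently, each equal to one with probability $p$, and set $\alpha:=2p^4$. By Hoeffding's inequality~\cite{Hoeffding}, a sum of $N$ independent $[0,1]$-valued variables exceeds its mean by $\delta N$ or more with probability at most $e^{-2\delta^2N}$, and likewise for the lower tail. Thus $\bxi$ belongs to the family with probability at least $1-2e^{-\alpha N}$, which is at least $1/2$ for large $N$. Moreover, for each fixed $\bx\in[0,1]^N$,
\begin{equation}\label{eq:hoeffding}
\Pr\{\tau(\bx)\geq p^2N\}\leq e^{-\alpha N}.
\end{equation}

Fix the random seed of the controller, and feed it the values and Jacobians of the reference mapping $\bx\mapsto(\bone^\top\bx,\bone^\top\bx)$. Let $\bx^1,\dots,\bx^Q$ be the controls it applies, chosen arbitrarily if it halts or is undefined. These points do not depend on $\bxi$. Suppose $\tau(\bx^i)<p^2N$ for all $i$. Then the true and the reference mappings agree near each $\bx^i$, so by induction the controller applies the same controls to the true system. None of them is feasible, because $\rR_1(\bx^i)=\rR_2(\bx^i)$ and $h_2<\ell_1$.

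By~\eqref{eq:hoeffding} and a union bound, the controller succeeds with probability at most $Qe^{-\alpha N}$. Conditioning on membership of $\bxi$ in the family at most doubles this bound. Averaging over the seed shows that some member of the family has success probability at most $2Qe^{-\alpha N}$.\hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{prop:random}.}
Take $\bx^*$ from~\eqref{eq:margin} and set $\gamma:=(1-1/\rho)/W<1$. Independently of the past, a trial ripple has $x_n^*\leq\zeta_n\leq x_n^*+\gamma$ for all $n$ with probability $(\gamma/2)^N$. In that event, $\bx^*\leq\bc\leq\bx^*+\gamma\bone$. Then $\rR(\bc)\geq\bell$, which excludes a stall. For all $\bx\leq\bc$ and all finite $h_m$, inequality~\eqref{eq:sandwich} gives
\[
\rR_m(\bx)\leq\rR_m(\bc)\leq h_m/\rho+\gamma Wh_m=h_m,
\]
which excludes an alarm. By Proposition~\ref{prop:basic}(i), this ripple comes to rest in $\mcF$. Group the ripples into pairs of one regular and one trial ripple. The expected number of pairs started is at most $(2/\gamma)^N$, which proves both claims.\hfill$\square$

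\end{document}
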